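# The Sample Complexity of Quadratic Control for Markovian Jump Linear Systems with Unknown Transition Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many observed transitions are needed to solve the infinite horizon regulator problem for a discrete-time Markovian jump linear system with an unknown transition matrix. The system matrices are known, the state and the mode are observed, and the weights are positive definite. Let $N$ be the number of modes, $n$ the state dimension, and $\kappa$ a bound on the norm of the Riccati solution divided by the least eigenvalue of the state weights. For $\varepsilon\le1$ and $\beta\le1/10$, we show that $O(\kappa^2\varepsilon^{-1}\log(nN/\beta))$ transitions per mode suffice. With probability at least $1-\beta$, the gain computed from the empirical frequencies is then mean square stabilizing and within a factor $1+\varepsilon$ of optimal from every initial condition. If $\kappa$ exceeds a universal constant, $N\ge6$ and $2\le n\le2^{\min(N,\kappa)}$, no rule that returns a fixed gain improves this order, logarithm included. In the same range we find the exact orders for stabilization alone and for a single initial condition. The main tool is a concentration inequality for matrices that depend holomorphically on the sample.

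*Key words:* jump systems, coupled Riccati equations, Monte Carlo methods, sample complexity, matrix concentration.

## 1 Introduction

This paper concerns the Markovian jump linear system (MJLS)

$$x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k),\qquad x(0)=x_0\in\mathbb R^n,\quad \theta(0)=\theta_0. \tag{1}$$

The mode $\theta(k)$ is a Markov chain on $\{1,\dots,N\}$ with transition matrix $p=(p_{ij})$. The input $u(k)$ may depend on the states and modes up to time $k$, and is to minimize

$$J_{(x_0,\theta_0)}(u)=\mathbb E\sum_{k\ge0}\big(x(k)'Q_{\theta(k)}x(k)+u(k)'R_{\theta(k)}u(k)\big). \tag{2}$$

Throughout, the matrices in (1) and (2) are real, $R_i>0$ and $Q_i\ge I$. Any positive definite weights take this form after scaling the cost. The problem is solved by the coupled algebraic Riccati equations (CARE)

$$P_i=Q_i+A_i'\big(S_i^{-1}+B_iR_i^{-1}B_i'\big)^{-1}A_i,\qquad S_i=\sum_jp_{ij}P_j, \tag{3}$$

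and the feedback $u(k)=F_{\theta(k)}x(k)$, where

$$F_i=-(R_i+B_i'S_iB_i)^{-1}B_i'S_iA_i. \tag{4}$$

Costa and Aya [7] asked how to obtain (4) when $p$ is unknown but transitions have been recorded or can be simulated. One of their motivations was a large number of modes. They proved almost sure convergence of a $TD(\lambda)$ evaluation step, given a stabilizing gain and a fourth moment condition. They gave no rate, and they noted that the error reported in their example could not be computed without knowing $p$. Two questions therefore remain. How much data does the problem require? Can the data show that the computed gain is good?

Count-based and online versions were later studied in [3,4]. The closest quantitative results are those of Du et al. [9], which extend the quadratic perturbation bound of [15] to MJLS and are used for adaptive control in [16]. They also allow errors in $A_i$ and $B_i$. They measure the error in $p$ by the $\ell_1$ distance between rows, and their constants involve the norms of the system matrices. For dense rows, a small $\ell_1$ error takes order $N$ transitions per mode, or $N^2$ in all. For independent modes, finite-sample stability guarantees appear in [11,17].

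We answer both questions. Suppose that $P_i\le\kappa I$ and that the failure probability may be $\beta$. In the parameter range of Theorem 2, the following numbers of transitions per mode are necessary and sufficient, up to universal constants, for rules that return a fixed gain.

| Goal | Transitions per mode |
|---|---|
| Mean square stability | $\kappa^2\log(nN/\beta)$ |
| Stability, and cost within $1+\varepsilon$ at a given initial condition | $\kappa^2\big(\log(nN/\beta)+\varepsilon^{-1}\log(1/\beta)\big)$ |
| Stability, and cost within $1+\varepsilon$ at all initial conditions | $\kappa^2\varepsilon^{-1}\log(nN/\beta)$ |

All three orders are attained by solving (3) with the empirical frequencies. With the other parameters fixed, $O(N\log N)$ transitions suffice in total, although so few cannot in general estimate $p$ in $\ell_1$. No initial gain, ergodicity, fourth moment condition, or further bound on $A_i,B_i,R_i$ is needed. Moreover, a test on the computed solution certifies the gain without any assumption on $p$ (Theorem 1).

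The corresponding problem for Markov decision processes was solved, up to logarithmic factors, in [1,2,13]. The difficulty, there and here, is that the computed value function depends on the samples over which it is averaged. The device of [1] freezes the value at one state and takes a union bound over its possible values. In (3) that value is a matrix, so the union bound would cost $n^2$ in place of $\log n$. The generalization bounds for stable algorithms [6,10] concern scalar losses, and applying them over a net of directions would cost $n$. We show instead that the Riccati iterates stay bounded for *complex* transition matrices near the empirical one, and that bounded holomorphic functions of a sample concentrate almost as fixed functions do (Proposition 1).

Section 2 contains the notation and auxiliary results. Section 3 gives the algorithm and the two theorems. Section 4 proves the auxiliary results and the upper bounds. Section 5 constructs an example that yields the lower bounds, and Section 6 concludes.

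## 2 Notation and Preliminary Results

A prime denotes the transpose, a star the adjoint, and $\operatorname{Re}X=(X+X^*)/2$. We write $\|\cdot\|$ for the Euclidean and operator norms. For an even integer $q\ge2$ we write

$$\|Z\|_q=\big(\operatorname{tr}(ZZ^*)^{q/2}\big)^{1/q},\qquad \|Z\|_{L^q}=\big(\mathbb E\|Z\|_q^q\big)^{1/q}.$$

For $v\in\mathbb C^N$ and a family of matrices $X=(X_1,\dots,X_N)$, put $v\cdot X=\sum_jv_jX_j$ and $|v|_1=\sum_j|v_j|$. The $i$th row of an $N\times N$ matrix $z$ is $z_i$. The letters $c,C,c_1,c_2$ denote positive universal constants.

Set $G_i=B_iR_i^{-1}B_i'$ and $\Phi_i(S)=Q_i+A_i'(S^{-1}+G_i)^{-1}A_i$. For a complex $N\times N$ matrix $z$, define

$$X_i^0(z)=I,\qquad X_i^{t+1}(z)=\Phi_i\big(z_i\cdot X^t(z)\big), \tag{5}$$

as long as the inverses exist.

A gain is *stabilizing* if $\mathbb E\|x(k)\|^2\to0$ from every initial condition. We use the following standard facts [8, Chapters 3 and 4, Appendix A], valid since $Q_i\ge I$.

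- A gain is stabilizing if and only if its cost is finite from every initial condition.
- A stabilizing gain exists if and only if (3) has a positive definite solution.
- That solution $P$ is unique, the gain (4) is stabilizing and optimal, and the optimal cost is $J^\circ=x_0'P_{\theta_0}x_0$.

Each $\Phi_i$ is monotone on positive definite matrices and $X_i^1(p)\ge I$. Hence $X^t(p)$ is nondecreasing. It is bounded exactly when $P$ exists, and it then converges to $P$.

**Definition 1.** Let $\kappa(p)=\max_i\|P_i\|$, with $\kappa(p)=\infty$ if $P$ does not exist. A gain is *$\varepsilon$-optimal at $(x_0,\theta_0)$* if it is stabilizing and its cost is at most $(1+\varepsilon)J^\circ$. It is *uniformly $\varepsilon$-optimal* if this holds at every initial condition.

The next three results are proved in Section 4. The first bounds the loss of a gain by the square of a residual.

**Lemma 1.** *Let $\hat S_i>0$ be real, let $X_i=\Phi_i(\hat S_i)$, and let $\hat F$ be given by (4) with $\hat S_i$ in place of $S_i$. Suppose that $E_i=\hat S_i-p_i\cdot X$ satisfies $\|E_i\|\le1/2$ for all $i$. Then $\hat F$ is stabilizing. If $x^\circ$ is the optimal trajectory from a given initial condition, then*

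$$J(\hat F)-J^\circ\le4\sum_{k\ge0}\mathbb E\|E_{\theta(k)}x^\circ(k+1)\|^2\le4\max_i\|E_i\|^2\,J^\circ. \tag{6}$$

**Lemma 2.** *Let $p$ and $\pi$ be any stochastic matrices with $\kappa(p)\le K$ and $\|(\pi_i-p_i)\cdot P\|\le1/4$ for all $i$. Let $z$ be a complex matrix with $|z_i-\pi_i|_1\le1/(4K)$ for all $i$. Then all the inverses in (5) exist, and $\|X_i^t(z)\|\le2K$ for all $i$ and $t$.*

The last result is purely probabilistic.

**Proposition 1.** *Let $\hat\mu$ be the empirical distribution of $m$ independent draws from a probability vector $\mu\in\mathbb R^N$. Let $\mathcal A\subset\mathbb C^N$ be nonempty, let $\rho>0$, and let $q\ge2$ be even. Suppose that the matrix valued functions $f_1,\dots,f_N$ are holomorphic and satisfy $\|f_j(z)\|_q\le M$ on the set of points at $\ell_1$ distance less than $\rho$ from $\mathcal A$. Then*

$$\big\|\mathbf 1_{\{\hat\mu\in\mathcal A\}}\,(\hat\mu-\mu)\cdot f(\hat\mu)\big\|_{L^q}\le M\Big(2\sqrt{\frac qm}+\frac{432\,q}{\rho m}\Big).$$

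## 3 Algorithm and Main Results

The data are $m$ successors of each mode $i$, drawn from $p_i$, all independent. Let $\hat p$ be the matrix of empirical frequencies. If $\kappa(\hat p)<\infty$, let $\hat P$ and $\hat F$ be given by (3) and (4) with $\hat p$ in place of $p$. This is the usual certainty equivalent gain. Its stability and cost always refer to a fresh run of the true chain, with the data held fixed.

**Theorem 1.** *There is a universal constant $C$ with the following property. Fix $K\ge1$, $0<\beta\le1/3$ and an initial condition, and let*

$$m\ge CK^2\log(nN/\beta).$$

*For every system with $Q_i\ge I$ and $R_i>0$, and every stochastic matrix $p$, both statements below hold with probability at least $1-\beta$.*

*a) If $\kappa(p)\le K/2$, then $\kappa(\hat p)\le K$.*

*b) If $\kappa(\hat p)\le K$, then $\hat F$ is uniformly $\varepsilon_1$-optimal, and it is $\varepsilon_2$-optimal at the given initial condition, where*

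$$\varepsilon_1=\frac{CK^2\log(nN/\beta)}m,\qquad \varepsilon_2=\frac{CK^2\log(1/\beta)}m.$$

The hypothesis of b) can be checked from the data. Part b) does not even assume that the true system is stabilizable.

For the converse, consider all systems with $N$ modes, state dimension $n$, any input dimension, $Q_i\ge I$, $R_i>0$ and $\kappa(p)\le\kappa$. A *rule* is a possibly randomized map from the data to a gain $(F_1,\dots,F_N)$. It may use everything about the problem except $p$. Let $m_{\rm st}$ be the least $m$ for which some rule returns a stabilizing gain with probability at least $1-\beta$ on every such system. Define $m_{\rm loc}$ in the same way for $\varepsilon$-optimality at an arbitrary initial condition given in advance, and $m_{\rm unif}$ for uniform $\varepsilon$-optimality.

**Theorem 2.** *There is a universal $\kappa_0$ such that, for $\kappa\ge\kappa_0$, $N\ge6$, $2\le n\le2^{\min(N,\kappa)}$, $0<\varepsilon\le1$ and $0<\beta\le1/10$,*

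$$m_{\rm st}\asymp\kappa^2\log\frac{nN}\beta,\qquad m_{\rm loc}\asymp\kappa^2\Big(\log\frac{nN}\beta+\frac1\varepsilon\log\frac1\beta\Big),\qquad m_{\rm unif}\asymp\frac{\kappa^2}\varepsilon\log\frac{nN}\beta,$$

*where $\asymp$ denotes equality up to universal constant factors. The gain $\hat F$ attains all three orders.*

*Suppose that a rule may instead choose sequentially which mode to sample and when to stop. Its worst-case expected total number of transitions is then at least $cN\kappa^2\log(N/\beta)$ for stabilization, and at least $cN\kappa^2\varepsilon^{-1}\log(N/\beta)$ for uniform $\varepsilon$-optimality.*

**Remark 1 (past observations).** If a single path of the chain has been recorded, use the first $m$ departures from each mode. The chain can be constructed from $N$ independent lists of independent successors, one list per mode. Hence the probability that every mode has been left $m$ times and a conclusion of Theorem 1 fails is at most $\beta$.

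**Remark 2 (shared rows).** Suppose that the modes fall into $g$ known groups, that the rows within a group are equal, and that $m$ successors are drawn per group. Then Theorem 1 holds with $g$ in place of $N$. In the proof one varies all rows of a group together, as Lemma 2 permits. For independent, identically distributed modes we have $g=1$, and the total sample size does not depend on $N$.

When no bound on $\kappa(p)$ is available, the procedure is as follows. Given $\varepsilon\le1$ and $\beta\le1/3$, for $j=1,2,\dots$:

i) Set $K=2^j$ and collect $m=\lceil CK^2\varepsilon^{-1}\log(2j^2nN/\beta)\rceil$ transitions per mode.

ii) If $\kappa(\hat p)\le K$, stop and return $\hat F$.

By Theorem 1 and a union bound, the following holds with probability at least $1-\beta$. Any gain returned is uniformly $\varepsilon$-optimal, and if the system is stabilizable the procedure stops with $K<4\kappa(p)$.

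## 4 Proofs

**Proof of Lemma 1.** With $y=A_ix+B_iu$, completing the square gives

$$x'Q_ix+u'R_iu+y'E_iy+y'(p_i\cdot X)y-x'X_ix=(u-\hat F_ix)'(R_i+B_i'\hat S_iB_i)(u-\hat F_ix). \tag{7}$$

Along a trajectory, the last two terms on the left telescope in expectation. Take $u=\hat F_ix$, sum over a finite horizon, and use $E_i\ge-I/2$ and $X_i\ge Q_i\ge I$. This gives $J(\hat F)\le2x_0'X_{\theta_0}x_0$, so $\hat F$ is stabilizing.

The trajectories $\zeta=(x,u)$ of finite cost from the given initial condition form an affine subspace of an inner product space in which $\langle\zeta,\zeta\rangle$ is the cost (2). Put

$$b(\zeta,\tilde\zeta)=\sum_{k\ge0}\mathbb E\,x(k+1)'E_{\theta(k)}\tilde x(k+1).$$

The optimal trajectory $\zeta^\circ$ minimizes $\langle\zeta,\zeta\rangle$ on this subspace. By (7), the trajectory $\hat\zeta$ of $\hat F$ minimizes $\langle\zeta,\zeta\rangle+b(\zeta,\zeta)$. For $e=\hat\zeta-\zeta^\circ$, the two first order conditions are

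$$\langle\zeta^\circ,e\rangle=0,\qquad\langle\hat\zeta,e\rangle+b(\hat\zeta,e)=0.$$

Let $\Sigma$ be the sum in (6). Then

$$J(\hat F)-J^\circ=\langle e,e\rangle=-b(\zeta^\circ,e)-b(e,e)\le\sqrt{\Sigma\,\langle e,e\rangle}+\tfrac12\langle e,e\rangle.$$

Thus $\langle e,e\rangle\le4\Sigma$. The second inequality in (6) follows from $Q_i\ge I$. ∎

The next proof uses the invariance of a family of matrix discs. Related invariance properties of Riccati maps are classical; see [5].

**Proof of Lemma 2.** Let $\mathcal K$ be the convex cone of pairs $(X,U)$, with $X$ complex and $U$ real symmetric, such that

$$\begin{pmatrix}U&X\\X^*&\operatorname{Re}X\end{pmatrix}\ge0.$$

It contains $(V,V)$ and $(0,V)$ for real $V\ge0$, and it is preserved by $(X,U)\mapsto(A'XA,A'UA)$ for real $A$. We need three more properties.

(K1) If $(X,U)\in\mathcal K$, then $\|X\|^2\le\|U\|\,\|\operatorname{Re}X\|$, so $\|X\|\le\|U\|$.

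(K2) If $U>0$, then $(X,U)\in\mathcal K$ if and only if $X^*U^{-1}X\le\operatorname{Re}X$. For invertible $X$ this reads $\operatorname{Re}(X^{-1})\ge U^{-1}$.

(K3) If $\|E\|\le1/2$, then $(\frac12I+E,I)\in\mathcal K$. Indeed, the condition in (K2) reduces to $E^*E\le I/4$.

We prove by induction that

$$(X_j^t-I,\;2P_j-2I)\in\mathcal K\quad\text{for all }j. \tag{8}$$

By (K1), this implies $\|X_j^t\|\le2K$. It holds for $t=0$ because $P_j\ge I$.

Assume (8). Put $S=z_i\cdot X^t$ and $E=(z_i-\pi_i)\cdot X^t$, so that $\|E\|\le1/2$ and

$$S=\sum_j\pi_{ij}(X_j^t-I)+\tfrac12I+(\tfrac12I+E).$$

It follows that $\operatorname{Re}S\ge I/2$, so $S$ is invertible. By (8) and (K3), $(S,\,2\pi_i\cdot P-\frac12I)\in\mathcal K$. The hypothesis on $\pi$ gives $2\pi_i\cdot P-\frac12I\le2S_i$, where $S_i=p_i\cdot P$. Hence $(S,2S_i)\in\mathcal K$, and (K2) yields

$$\operatorname{Re}(S^{-1}+G_i)\ge\tfrac12S_i^{-1}+G_i\ge\tfrac12(S_i^{-1}+G_i)>0.$$

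So $S^{-1}+G_i$ is invertible, and (K2) gives

$$\big((S^{-1}+G_i)^{-1},\;2(S_i^{-1}+G_i)^{-1}\big)\in\mathcal K.$$

Congruence by $A_i$ turns this pair into $(X_i^{t+1}-Q_i,\,2P_i-2Q_i)$. Adding $(Q_i-I,\,2Q_i-2I)\in\mathcal K$ proves (8) for $t+1$. ∎

The moment identity in the next proof is of the kind used in Stein's method for matrices [14]. We combine it with Cauchy estimates on nested domains. The resulting recursion is quadratic, which allows it to absorb the growth of the Cauchy constants.

**Proof of Proposition 1.** We may take $M=1$. Let $\xi_1,\dots,\xi_m$ be the draws and $e_j$ the coordinate vectors. Put

$$\tau=2/m,\qquad \Delta_s=(e_{\xi_s}-\mu)/m,\qquad D_{\mathcal J}=\sum_{s\in\mathcal J}\Delta_s\quad(\mathcal J\subset\{1,\dots,m\}).$$

The $\Delta_s$ are independent and centered, with $|\Delta_s|_1\le\tau$.

*Step 1: cutoffs.* Let $\omega(z)=\rho-\operatorname{dist}_{\ell_1}(z,\mathcal A)$ and $\rho_l=4^{-l}\rho$ for $l\ge0$. Let $\chi_l$ equal $1$ where $\omega\ge\rho_l$, equal $0$ where $\omega\le\rho_l/2$, and be affine in $\omega$ in between. Then $\chi_l$ is $(2/\rho_l)$-Lipschitz. Also, $\chi_{l+1}=1$ within distance $\rho_l/4$ of any point where $\chi_l>0$.

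Let $f^l=\chi_lf$, extended by zero, and define

$$r_l=\sup_{\mathcal J,\ \nu\in\mathbb C^N}\big\|D_{\mathcal J}\cdot f^l(\nu+D_{\mathcal J})\big\|_{L^q}\le2,$$

where $\nu$ is deterministic. Taking $\nu=\mu$ and $\mathcal J=\{1,\dots,m\}$ shows that it suffices to bound $r_0$.

*Step 2: a difference estimate.* Put $T=\rho_l/(8\tau)$ and $\lambda_l=3/T=48\cdot4^l/(\rho m)$, and suppose that $T\ge2$. We claim that for all $v,z,\Delta\in\mathbb C^N$ with $|\Delta|_1\le\tau$,

$$\|v\cdot f^l(z+\Delta)-v\cdot f^l(z)\|_q\le\lambda_l\operatorname*{avg}_{|\zeta|=T}\|v\cdot f^{l+1}(z+\zeta\Delta)\|_q. \tag{9}$$

This is trivial if $\chi_l$ vanishes at both $z$ and $z+\Delta$. Otherwise, since $(T+1)\tau\le\rho_l/4$, we have $\chi_{l+1}(z+\zeta\Delta)=1$ for $|\zeta|\le T$. The function $\varphi(\zeta)=v\cdot f(z+\zeta\Delta)$ is then holomorphic near this disc. Let $a$ be the average in (9). Cauchy's formula gives

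$$\|\varphi(0)\|_q\le a,\qquad\|\varphi(1)-\varphi(0)\|_q\le\frac a{T-1}\le\frac{2a}T.$$

Since $|\chi_l(z+\Delta)-\chi_l(z)|\le1/(4T)$, the claim follows.

*Step 3: the recursion.* Still assuming $T\ge2$, fix $\mathcal J$ and $\nu$. For $s\in\mathcal J$ put

$$Z=D_{\mathcal J}\cdot f^l(\nu+D_{\mathcal J}),\qquad Z_s=D_{\mathcal J\setminus s}\cdot f^l(\nu+D_{\mathcal J\setminus s}),\qquad Y_s=\Delta_s\cdot f^l(\nu+D_{\mathcal J\setminus s}).$$

Both $Z$ and $Z_s$ have $L^q$ norm at most $r_l$, and $\|Y_s\|_q\le\tau$. Applying (9) with $v=\Delta=\Delta_s$ and summing over $s$ gives

$$\Big\|Z-\sum_sY_s\Big\|_q\le2\lambda_l. \tag{10}$$

Next, write

$$Z-Z_s=\Delta_s\cdot f^l(\nu+D_{\mathcal J})+D_{\mathcal J\setminus s}\cdot\big[f^l(\nu+D_{\mathcal J\setminus s}+\Delta_s)-f^l(\nu+D_{\mathcal J\setminus s})\big].$$

Apply (9) to the second term. Given $\xi_s$, the shift $\nu+\zeta\Delta_s$ is deterministic and the law of $D_{\mathcal J\setminus s}$ is unchanged. Minkowski's inequality therefore gives

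$$\|Z-Z_s\|_{L^q}\le\tau+\lambda_lr_{l+1}. \tag{11}$$

Let $\Pi(Z)=Z^*(ZZ^*)^{q/2-1}$. Given all draws other than $\xi_s$, the matrix $Z_s$ is fixed and $Y_s$ is centered. Thus $\mathbb E\operatorname{tr}[Y_s\Pi(Z_s)]=0$, and

$$\|Z\|_{L^q}^q=\mathbb E\operatorname{tr}\Big[\Big(Z-\sum_sY_s\Big)\Pi(Z)\Big]+\sum_s\mathbb E\operatorname{tr}\big[Y_s\big(\Pi(Z)-\Pi(Z_s)\big)\big].$$

The difference $\Pi(Z)-\Pi(Z_s)$ telescopes into $q-1$ products. Up to adjoints, each has one factor $Z-Z_s$ and $q-2$ factors equal to $Z$ or $Z_s$. Hölder's inequality for Schatten norms and for expectations, with (10) and (11), gives

$$\|Z\|_{L^q}^q\le2\lambda_lr_l^{q-1}+2q(\tau+\lambda_lr_{l+1})r_l^{q-2}.$$

Taking the supremum over $\mathcal J$ and $\nu$, we obtain

$$r_l^2\le2\lambda_lr_l+2q\tau+2q\lambda_lr_{l+1}. \tag{12}$$

If $T<2$, then $r_l\le2\le2\lambda_l$. So (12) holds for every $l$.

*Step 4: solving the recursion.* Let $r=\sup_l4^{-l}r_l$, which is finite. Dividing (12) by $16^l$ and taking the supremum gives

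$$r^2\le(2+8q)\lambda_0r+2q\tau\le9q\lambda_0r+4q/m.$$

Hence $r_0\le r\le9q\lambda_0+2\sqrt{q/m}$, which is the stated bound. ∎

**Proof of Theorem 1.** Let $\Omega=\{\kappa(\hat p)\le K\}$. On $\Omega$ we use Lemma 1 with $\hat S_i=\hat p_i\cdot\hat P$. Then $X=\hat P$ and $E_i=(\hat p_i-p_i)\cdot\hat P$.

Fix $i$ and condition on the other rows of $\hat p$. Let $\mathcal A$ be the set of probability vectors which, inserted as row $i$, give a matrix with $\kappa(\cdot)\le K$. Then $\Omega=\{\hat p_i\in\mathcal A\}$, and we may assume $\mathcal A$ is nonempty. Apply Lemma 2 with both stochastic matrices equal to any one of these matrices. It shows that each $X_j^t$, as a function of row $i$, is defined and bounded by $2K$ within distance $1/(4K)$ of $\mathcal A$. It is holomorphic there, being built from sums, products and inverses.

Let $W$ be a deterministic matrix with $n$ rows. Apply Proposition 1 to $f_j=X_j^tW$, let $t\to\infty$, and remove the conditioning. The limit is justified because the sample space is finite. For even $q\le m/K^2$ we obtain

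$$\|\mathbf 1_\Omega E_iW\|_{L^q}\le2K\|W\|_q\Big(2\sqrt{\frac qm}+\frac{1728Kq}m\Big)\le c_1K\sqrt{\frac qm}\,\|W\|_q. \tag{13}$$

We now exclude three events, each of probability at most $\beta/3$.

*The uniform bound.* Let $q$ be the least even integer with $q\ge\log(3nN/\beta)$, so that $q\le4\log(nN/\beta)$. Put $\delta=\mathrm e\,c_1K\sqrt{q/m}$. For $C$ large we have $q\le m/K^2$ and $\delta\le1/2$. By (13) with $W=I$, Markov's inequality and a union bound,

$$\mathbb P\big(\Omega\cap\{\max_i\|E_i\|>\delta\}\big)\le Nn\,\mathrm e^{-q}\le\beta/3.$$

On the rest of $\Omega$, Lemma 1 shows that $\hat F$ is uniformly $4\delta^2$-optimal.

*The given initial condition.* If $\kappa(p)=\infty$, the previous step has already excluded all of $\Omega$. Otherwise choose deterministic vectors $v_{ia}$ with

$$\sum_{a=1}^nv_{ia}v_{ia}'=\sum_{k\ge0}\mathbb E\big[x^\circ(k+1)x^\circ(k+1)'\mathbf 1_{\{\theta(k)=i\}}\big].$$

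Then $\sum_{i,a}\|v_{ia}\|^2\le J^\circ$, and the sum in (6) equals $\Sigma=\sum_{i,a}\|E_iv_{ia}\|^2$. Let $q_0\le q$ be the least even integer with $q_0\ge\log(3/\beta)$. By (13) with $W=v_{ia}$ and Minkowski's inequality,

$$\big(\mathbb E[\mathbf 1_\Omega\Sigma^{q_0/2}]\big)^{2/q_0}\le c_1^2K^2q_0J^\circ/m.$$

So $\mathbf 1_\Omega\Sigma$ exceeds $\mathrm e^2$ times this bound with probability at most $\mathrm e^{-q_0}\le\beta/3$. Together with (6), this completes b).

*Part a).* Suppose that $\kappa(p)\le K/2$. Proposition 1 with the constant functions $f_j=P_j$ and $\rho\to\infty$ gives

$$\|(\hat p_i-p_i)\cdot P\|_{L^q}\le Kn^{1/q}\sqrt{q/m}.$$

Hence, except with probability $\beta/3$, we have $\|(\hat p_i-p_i)\cdot P\|\le\mathrm eK\sqrt{q/m}\le1/4$ for all $i$. Lemma 2, with $z=\pi=\hat p$ and $\kappa(p)$ in place of $K$, bounds $X^t(\hat p)$ by $2\kappa(p)$. Thus $\kappa(\hat p)\le K$. ∎

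Taking $K=2\kappa$ gives the three upper bounds in Theorem 2.

## 5 An Extremal Example

We now prove the lower bounds in Theorem 2. We construct one family of chains and two systems driven by it. For each system, a successful gain reveals a hidden parameter of the chain.

### 5.1 The chain

Fix $0<\gamma\le1/2$, $0<\eta\le\gamma/2$, an integer $1\le d\le1/\gamma$, and a hidden vector $\sigma\in\{\pm1\}^d$. There are $4d+2$ modes: a decision mode $o$, a hub $h$, test modes $(l,s)$ and sign modes $[l,s]$, where $1\le l\le d$ and $s=\pm1$. The transitions are as follows.

- Mode $o$ moves to $h$.
- Mode $h$ moves to $(l,s)$ with probability $(1+\eta s\sigma_l)/(2d)$.
- A test mode returns to $h$ with probability $1/(1+\gamma)$. Otherwise it moves to $[1,s]$ with a fair sign $s$.
- For $l<d$, mode $[l,\cdot]$ moves to $[l+1,s]$ with a fair sign $s$. Mode $[d,\cdot]$ moves to $o$.

Only the row of $h$ depends on $\sigma$.

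The state has one coordinate $x_w$ for each $w\in\{\pm1\}^d$. All $Q_i$ equal $I$. Away from $o$ we take $B_i=0$ and $R_i=I$. The hub has $A_h=I$. Test mode $(l,s)$ multiplies $x_w$ by $\sqrt2$ if $w_l=s$, and by $0$ otherwise. One passage through the hub and a test mode therefore multiplies the mean of $x_w^2$ by $1+\eta_w$, where

$$\eta_w=\frac\eta d\sum_lw_l\sigma_l\in[-\gamma/2,\gamma/2].$$

To reach prescribed values of $n$ and $N$, we add coordinates and absorbing modes on which $A$ and $B$ vanish.

### 5.2 A system that is hard to control accurately

Let $A_i=0$ at the sign modes, $A_o=B_o=I$ and $R_o=I/\gamma$. Then $P_h$ is diagonal with entries $V(\eta_w)$, where $V(t)$ solves $V=2+(1+t)(V+\gamma)/(1+\gamma)$. That is,

$$V(t)=\frac{2+3\gamma+\gamma t}{\gamma-t}.$$

For $|t|\le\gamma/2$ we have $1\le\gamma V\le8$ and $dV/dt\ge2V/(3\gamma)$. In particular, $\kappa(p)\le17/\gamma$.

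The optimal gain at $o$ is diagonal with entries $\phi(\eta_w)$, where $\phi=-\gamma V/(1+\gamma V)$. The bounds above give $-d\phi/dt\ge1/(16\gamma)$.

Start at $o$ from the $w$th unit vector, and let $f_w$ be the $(w,w)$ entry of a gain $F_o$. The first input alone causes an excess cost of at least

$$\big(1/\gamma+V(\eta_w)\big)\big(f_w-\phi(\eta_w)\big)^2.$$

The optimal cost is at most $1+1/\gamma\le1/\gamma+V(\eta_w)$. So $\varepsilon$-optimality at this initial condition forces $|f_w-\phi(\eta_w)|\le\sqrt\varepsilon$, and $f_w$ determines $\eta_w$ to within $32\gamma\sqrt\varepsilon$.

For $\varepsilon\le2^{-18}$ we take $\eta=256\gamma\sqrt\varepsilon$. The error is then at most $\eta/8$.

### 5.3 A system that is hard to stabilize

Take $\eta=\gamma/2$, $R_o=I$, and $b>0$ with $b^2/2=1-10^{-4}$. For each $w$ with $w_1=1$ there is one input $u_w$, and the pair $(x_w,x_{-w})$ is updated as follows.

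- At $o$ it becomes $(bx_w-u_w,\;u_w)$.
- At $[l,1]$ it becomes $(x_w+x_{-w},\;0)$.
- At $[l,-1]$ it becomes $(w_l(x_w+x_{-w}),\;0)$.

The excursions of the chain from $o$ are independent and identically distributed. During one excursion, the hub and test modes multiply $x_w$ by a random factor with second moment $\psi(\eta_w)$, where

$$\psi(t)=\sum_{j\ge1}\frac{\gamma(1+t)^j}{(1+\gamma)^j}=\frac{\gamma(1+t)}{\gamma-t}.$$

At least one of the factors for $w$ and $-w$ is zero. The sign modes then multiply the $w$th pair by $\prod_{l\in L}w_l$, where $L$ is an independent, uniformly random subset of $\{1,\dots,d\}$. These signs are orthogonal for distinct pairs. Hence, *for every gain*, the second moment matrix of the state is diagonal at each return to $o$.

Let $f_w$ be the coefficient of $x_w$ in $u_w$, and start at $o$ from the $w$th unit vector. By diagonality, the other entries of the gain contribute only nonnegative terms to $\mathbb Ex_w^2$. Each excursion therefore multiplies $\mathbb Ex_w^2$ by at least $\ell(\eta_w,f_w)$, where

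$$\ell(t,f)=\psi(t)(b-f)^2+\psi(-t)f^2.$$

Equality holds if the other entries of the gain vanish. Completing the square gives

$$\ell(t,f)=\ell_*(t)+\big(\psi(t)+\psi(-t)\big)\big(f-f_*(t)\big)^2,$$

with $\psi(t)+\psi(-t)\ge1$ and

$$\ell_*(t)=\frac{b^2}2\,\frac{1-t^2}{1+t^2/\gamma},\qquad f_*(t)=\frac{b(\gamma+t)(1+t)}{2(\gamma+t^2)}\in[0,b].$$

*The size of $P$.* Under the gain $u_w=f_*(\eta_w)x_w$, each excursion multiplies $\mathbb E\|x\|^2$ by at most $b^2/2<1$. Start now from any mode and any state $x$. Since $\sum_{j\ge0}\big((1+\eta_w)/(1+\gamma)\big)^j\le3/\gamma$, the expected cost until the next visit to $o$ is $O(1/\gamma+d)\|x\|^2$. The mean square of the state at that visit is $O(\|x\|^2)$. As $d\le1/\gamma$, it follows that $\kappa(p)\le c_2/\gamma$ for a universal $c_2\ge17$.

*What stability reveals.* A stabilizing gain has finite cost, so $\ell(\eta_w,f_w)<1$ for every $w$ with $w_1=1$. Uniformly in $|t|\le\gamma/2$,

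$$\ell_*(t)=1-10^{-4}+O(\gamma),\qquad 2f_*(t)/b-1=t/\gamma+O(\gamma).$$

For $\gamma$ at most a universal $\gamma_0\le1/2$, stability thus implies $|f_w-f_*(\eta_w)|\le0.015$, and then

$$|\gamma(2f_w/b-1)-\eta_w|\le\gamma/16=\eta/8.$$

Since $\eta_{-w}=-\eta_w$, a stabilizing gain determines every $\eta_w$ to within $\eta/8$.

### 5.4 Proof of the lower bounds in Theorem 2

Let $\kappa_0=c_2/\gamma_0$ and $\gamma=c_2/\kappa$, so that both systems satisfy $\kappa(p)\le\kappa$. Their matrices do not depend on $\sigma$. We use two standard testing arguments, a change of measure as in [12] and Assouad's method [18]. The Kullback–Leibler divergence between coins with success probabilities $(1\pm\eta)/2$ is $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$.

*Dependence on $N$ and $\beta$.* Take $d=1$ and $N'=\lfloor N/6\rfloor$ disjoint copies of the chain, with hidden signs $\sigma\in\{\pm1\}^{N'}$. A successful gain determines all the signs. This gives an estimator with $\mathbb P_\sigma(\hat\sigma=\sigma)\ge1-\beta$ for every $\sigma$.

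Let $T_a$ be the possibly random number of draws from hub $a$. Let $\sigma^a$ be $\sigma$ with sign $a$ reversed, and put $\beta_{\sigma,a}=\mathbb P_{\sigma^a}(\hat\sigma=\sigma)$. The chain rule and the data processing inequality for the divergence give

$$3\eta^2\,\mathbb E_\sigma T_a\ge(1-\beta)\log(1/\beta_{\sigma,a})-\log2.$$

For a fixed true vector, the events that $\hat\sigma$ equals one of its $N'$ neighbours are disjoint errors. So the average of $\beta_{\sigma,a}$ over $\sigma$ and $a$ is at most $\beta/N'$. By Jensen's inequality and $\beta\le1/10$, some $\sigma$ satisfies

$$\mathbb E_\sigma\sum_aT_a\ge\frac{N'\log(N'/\beta)}{6\eta^2}. \tag{14}$$

With $T_a=m$, this gives $m\ge c\eta^{-2}\log(N/\beta)$.

*Dependence on $n$.* Take one copy, with

$$d=\min\big(\lfloor\log_2n\rfloor,\ \lfloor(N-2)/4\rfloor,\ \lfloor1/\gamma\rfloor\big).$$

The assumption $2\le n\le2^{\min(N,\kappa)}$ gives $d\ge c\log n$. From a successful gain we have estimates of all $\eta_w$. Choose any $\hat\sigma$ that agrees with these estimates to within $\eta/8$. Comparing $\sigma$ and $\hat\sigma$ at $w=\sigma$ shows that they differ in at most $d/8$ places. The expected fraction of wrong signs is therefore at most $1/8+\beta\le1/4$.

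Reversing one sign changes the law of the data by a divergence of at most $3m\eta^2/d$. By Pinsker's inequality, for uniformly random $\sigma$ each sign is wrong with probability at least

$$\tfrac12\Big(1-\sqrt{3m\eta^2/(2d)}\Big).$$

Hence $m\ge d/(6\eta^2)$.

*Conclusion.* The two bounds together give $m\ge c\eta^{-2}\log(nN/\beta)$.

For the system of Section 5.3 we have $\eta^{-2}\asymp\kappa^2$. This proves the lower bound on $m_{\rm st}$, which is also a lower bound on $m_{\rm loc}$ and $m_{\rm unif}$.

For the system of Section 5.2 and $\varepsilon\le2^{-18}$ we have $\eta^{-2}\asymp\kappa^2/\varepsilon$, which proves the lower bound on $m_{\rm unif}$. With a single copy and $d=1$, $\varepsilon$-optimality at one initial condition already reveals $\sigma$. So (14) with $N'=1$ gives $m_{\rm loc}\ge c\kappa^2\varepsilon^{-1}\log(1/\beta)$.

The statements about sequential rules follow from (14). Finally, for $2^{-18}<\varepsilon\le1$ every claimed lower bound follows from the corresponding bound for stabilization. ∎

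## 6 Conclusion

For positive definite weights, and in the range of Theorem 2, the amount of data required by the problem of [7] is now known up to universal constants. Solving the CARE with empirical frequencies is optimal in this sense, and it succeeds with far fewer transitions than are needed to estimate a dense transition matrix in $\ell_1$. The norm of the computed solution provides a statistical certificate of stability and near-optimality.

We have not optimized the constants. Singular state weights are not covered, and the lower bounds are stated for fixed gains, not for controllers that continue to learn while they operate.
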